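\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{latexsym}
\usepackage{hyperref}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{\bf On the failure of the low-degree conjecture\\ at polynomial degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\gamma>0$, we construct a permutation-invariant random graph on $n$ vertices in which any $n^{1-\gamma}$ edge indicators are exactly uniform. An $\mathcal{O}(n^4)$ time test still distinguishes it from $G(n,1/2)$ after the edges are resampled at a small constant rate. Earlier counterexamples to the low-degree conjecture on graphs either needed quasi-polynomial time or reached only polylogarithmic degree. The test thresholds degrees and co-degrees far in their tails, which turns the noise into erasures. For Gaussian tensors, the same method tolerates every constant noise level.
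\end{abstract}

\section{Introduction}
We study the following testing problem on graphs:
\begin{equation}\label{eq}
B\sim \mathbb{Q}\qquad\text{versus}\qquad B\sim T_{\epsilon}\mathbb{P}.
\end{equation}
A graph on $[n]$ is written as a symmetric array of signs $(A_{uv})_{u\ne v}$. The null law $\mathbb{Q}=G(n,1/2)$ is uniform, $\mathbb{P}$ is a planted law, and $T_\epsilon$ replaces each entry, independently with probability $\epsilon$, by a fresh uniform sign. A test succeeds if its error probability is $o(1)$ under both hypotheses. The low-degree method predicts whether an efficient test exists from the advantage
\[
{\rm Adv}_D(\mathbb{P})=\bigg(\sum_{1\le |F|\le D}\Big(\E_{A\sim \mathbb{P}}\prod_{\{u,v\}\in F}A_{uv}\Big)^2\bigg)^{1/2},
\]
where $F$ ranges over sets of pairs.\\
\textbf{Assumptions.} The prediction is made under two conditions.\\
(A1) $\mathbb{P}$ is invariant under permutations of the vertices.\\
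(A2) ${\rm Adv}_D(\mathbb{P})=\mathcal{O}(1)$.\\
The low-degree conjecture of Hopkins \cite[Conjecture 2.2.4]{Hopkins} says that if (A1) and (A2) hold with $D=(\log n)^{1+\Omega(1)}$, then no polynomial time test succeeds in (\ref{eq}), for any fixed $\epsilon>0$. It is also posed for tensors of fixed order, and for Gaussian entries with Ornstein--Uhlenbeck noise. We call $\mathbb{P}$ \emph{$D$-wise uniform} if any $D$ entries are independent uniform signs. This is the strongest form of (A2), namely ${\rm Adv}_D(\mathbb{P})=0$.

The low-degree method is a main source of evidence for computational--statistical gaps in learning and inference \cite{Barak,HS,KWB,DKWB,Wein}, and its prediction has been proved for some restricted models and classes of tests \cite{HKK,CL1,CL2}. Gaussian elimination and lattice reduction beat it on essentially noiseless problems \cite{DK,ZSWB}, and the noise in (\ref{eq}) is meant to exclude such algorithms. The prediction is known to fail without (A1), or when real entries are resampled \cite{HW}, and for null laws that are not product measures \cite{BHJK,JV}. For Gaussian matrices, it holds for eigenvalue tests but not for eigenvector tests \cite{CL2}.

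Two counterexamples are known for (\ref{eq}) itself. Buhai, Hsieh, Jain and Kothari \cite{BHJK} reach $D=n^{\Omega(1)}$, but their test takes time $n^{\mathcal{O}(\log n)}$. Recently, Mao \cite{Mao} disproved the conjecture as stated with a polynomial time test, but there $D$ is a fixed power of $\log n$. Both results are consistent with a much weaker conjecture: (A1) and (A2) with $D=n^{\Omega(1)}$ rule out polynomial time. This version would suffice for many applications, since the low-degree bounds for problems such as tensor PCA and sparse PCA hold up to polynomial degree \cite{KWB,DKWB}. As far as we know, it has remained open for graphs.

In this note we disprove it. For every small $\gamma>0$, we construct an $n^{1-\gamma}$-wise uniform law satisfying (A1), and a deterministic $\mathcal{O}(n^4)$ time test which succeeds for all $\epsilon\le\epsilon_0$, where $\epsilon_0=\Theta(\gamma^4)$ (Theorem \ref{main}). The usual reading of such a low-degree bound is that time $\exp(n^{1-\gamma-o(1)})$ is needed. Compared with \cite{BHJK}, the time drops from quasi-polynomial to a fixed polynomial. Compared with \cite{Mao}, the degree rises from polylogarithmic to nearly linear. As in those works, the noise rate on graphs is a fixed constant that we choose. For Gaussian tensors we obtain polynomial degree and polynomial time at every constant noise level (Theorem \ref{gauss}).

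The key observation is that degrees and co-degrees are sums of many entries. Noise at rate $\epsilon$ moves every one of them by $\mathcal{O}(\sqrt{\epsilon n\log n})$, while polynomially many of them are of order $\sqrt{n\log n}$. We write a sparse linear system over $\mathbb{F}_2$ into the positions and signs of these exceptional values. The test keeps only the values that clear their thresholds with a margin. It may lose most of the equations, but it never reads a false one, so Gaussian elimination applies. The unknowns are indexed by the vertices themselves, so the hidden labelling need not be recovered.

Several ingredients are borrowed. Random sparse linear systems are classical examples of local independence \cite{Grigoriev,Schoenebeck}. Codes of large dual distance are used against the conjecture in \cite{HW,BHJK,Mao}. Guessing vertices to break the symmetry, and reading data from adjacency patterns, appear in \cite{BHJK}. Tail events have been used to suppress noise in the extraction of common randomness \cite{BM}, in graph matching \cite{DMWX}, and in mixed linear regression \cite{HC}.

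\section{Main results}
Fix $0<\gamma\le 1/10$ and put $\alpha=\sqrt{\gamma/10}$. Let $k$ be the least odd integer with $k\ge4/\alpha^2$, and set
\[
\eta=\frac{\alpha^2}{20k},\qquad \tau=\sqrt{1-9\alpha^2+20\eta},\qquad \epsilon_0=\Big(\frac{\eta}{50}\Big)^2,
\]
\[
L=\sqrt{n\log n},\qquad D=\lfloor n^{1-\gamma}\rfloor,\qquad N=n^{\tau^2-\eta}.
\]
Logarithms are natural, $n$ is large, and implied constants may depend on $\gamma$. We have $n^{\alpha^2}D\le N\le n^{1-8\alpha^2}$. Since $\alpha\le1/10$ and $\tau<1$, expanding the squares gives
\begin{equation}\label{par1}
1-(3\alpha-2\eta)^2<(\tau-2\eta)^2
\end{equation}
and
\begin{equation}\label{par2}
k\big[(\tau+3\eta)^2-1+(3\alpha+2\eta)^2\big]<30k\eta=\tfrac32\alpha^2,\qquad (\alpha+2\eta)^2<2\alpha^2 .
\end{equation}

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use two facts about a sum $X$ of $m$ uniform signs. If the signs are independent, $m=(1/2+o(1))n$ and $t>0$ is fixed, then by the de Moivre--Laplace theorem for large deviations \cite[Chapter VII]{Feller},
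\begin{equation}\label{tail}
\Pr[X>tL]=n^{-t^2+o(1)} .
\end{equation}
If any $2h$ of the signs are independent, where $h=\lceil5\log n\rceil$, then $\E X^{2h}\le(2h-1)!!\,m^h\le(hm)^h$, and Markov's inequality gives
\begin{equation}\label{mom}
\Pr\big[|X|>4\sqrt{m\log n}\big]\le n^{-5}.
\end{equation}

Given a graph $A$ and a vertex $s$, called the \emph{seed}, we give every $v\neq s$ a score $d(v)$ by reading entries in three rounds.
\begin{enumerate}
\item Read the entries at $s$. Let $H=\{v:A_{sv}=1\}$ and $\bar H=\{v:A_{sv}=-1\}$.
\item Read the entries inside $H$. For $v\in H$ put $d(v)=\sum_{w\in H\setminus\{v\}}A_{vw}$. Let $H_0=\{v\in H:d(v)\le\alpha L\}$.
\item Read the entries between $\bar H$ and $H_0$. For $v\in\bar H$ put $d(v)=\sum_{w\in H_0}A_{vw}$.
\end{enumerate}
Write $V_t=\{v\ne s:d(v)>tL\}$ and $W=\bar H\setminus V_\alpha$. The \emph{row} of a vertex $u\in V_\alpha$ is
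\[
a_u=(A_{uw})_{w\in W}\in\{\pm1\}^W .
\]
The entries between $V_\alpha$ and $\bar H$ have not been read, and different rows consist of different entries. Each round chooses what to read from the results of the earlier rounds. Hence, under $\mathbb{Q}$ and given what has been read, the unread entries are independent uniform signs.

We call $(A,s)$ \emph{regular} if the conclusions of the next lemma hold, with the $o(1)$ terms fixed by its proof. Regularity depends only on the entries read and on the rows of $V_{2\alpha}$.

\begin{lemma}\label{l1}
Let $A\sim\mathbb{Q}$ and fix $s$. With probability $1-\mathcal{O}(n^{-2})$, we have $|W|=(1/2+o(1))n$,
\[
|V_t|=n^{1-t^2+o(1)}\quad\text{for } t\in\{\alpha,\ \alpha+2\eta,\ 2\alpha-2\eta,\ 3\alpha-2\eta,\ 3\alpha,\ 3\alpha+2\eta\},
\]
and $|\langle a_i,a_j\rangle|\le4L$ for all distinct $i,j\in V_{2\alpha}$.
\end{lemma}
\begin{proof}
By (\ref{mom}) we may condition on a set $H$ of size $n/2+\mathcal{O}(L)$. For $v\in H$, let $X_v$ be the indicator of $d(v)>tL$. By (\ref{tail}), $\mu:=\E\sum_vX_v=n^{1-t^2+o(1)}$. Finner's inequality \cite{Finner} states that $\E\prod_vf_v\le\prod_v(\E f_v^2)^{1/2}$ for nonnegative functions $f_v$ of independent variables, if each variable enters at most two of the functions. Each entry affects at most two of the $X_v$, so
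\[
\E\exp\Big(\frac12\sum_vX_v\Big)\le\prod_v\big(1+(e-1)\E X_v\big)^{1/2}\le e^{\mu}.
\]
Thus $|V_t\cap H|\le4\mu$ except with probability $e^{-\mu}$. Taking $t=\alpha$ gives $|H_0|=(1/2+o(1))n$.

Given the first two rounds, the scores in $\bar H$ are independent sums of $|H_0|$ signs. By (\ref{tail}) and Chernoff's inequality, $|V_t\cap\bar H|=n^{1-t^2+o(1)}$ except with probability $\exp(-n^{\Omega(1)})$. This gives the sizes of $V_t$ and $W$. The last claim follows from (\ref{mom}) and a union bound, since the rows are independent and uniform.
\end{proof}

The vertices of $V=V_{3\alpha}$ will be the unknowns of a linear system, and those of $C=V_\alpha\setminus V_{2\alpha}$ will carry its equations. We first estimate how often a random row is highly correlated with $k$ given rows.

\begin{lemma}\label{l2}
Suppose $(A,s)$ is regular. Let $r$ be uniform in $\{\pm1\}^W$ and let $S\subseteq V$ with $|S|=k$. Uniformly in $S$,
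\begin{equation}\label{up}
\Pr\big[\,|\langle r,a_i\rangle|>\tau L\text{ for all }i\in S\,\big]\le N^{-k}.
\end{equation}
Let $E_S$ be the event that $\langle r,a_i\rangle>(\tau+2\eta)L$ for all $i\in S$ and $|\langle r,a_j\rangle|\le(\tau-2\eta)L$ for all $j\in V_{3\alpha-2\eta}\setminus S$. Then
\begin{equation}\label{low}
\Pr[E_S]\ge n^{-k(\tau+3\eta)^2-o(1)} .
\end{equation}
\end{lemma}
\begin{proof}
By regularity, each of the $2^k$ vectors $z=\sum_{i\in S}\pm a_i$ satisfies $\|z\|_2^2=k|W|+\mathcal{O}(L)=(k/2+o(1))n$. The event in (\ref{up}) forces $\langle r,z\rangle>k\tau L$ for one of them. By Hoeffding's inequality its probability is at most
\[
2^k\exp\Big(-\frac{k^2\tau^2L^2}{(k+o(1))n}\Big)=n^{-k\tau^2+o(1)}\le N^{-k}.
\]

For (\ref{low}), take $z=\sum_{i\in S}a_i$ and $\lambda=(\tau+3\eta)L/|W|$. Let $\nu$ be the law under which the signs $r_w$ are independent with means $\lambda z_w=o(1)$. For $j\in V_{3\alpha-2\eta}\subseteq V_{2\alpha}$,
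\[
\E_\nu\langle r,a_j\rangle=\lambda\langle z,a_j\rangle=(\tau+3\eta)L\cdot\mathbf{1}_{j\in S}+\mathcal{O}(\log n).
\]
Hoeffding's inequality and (\ref{par1}) now give
\[
1-\nu(E_S)\le k\,n^{-\eta^2+o(1)}+2\,|V_{3\alpha-2\eta}|\,n^{-(\tau-2\eta)^2+o(1)}=o(1).
\]
The Kullback--Leibler divergence of $\nu$ from the uniform law is
\[
K=(1+o(1))\frac{\lambda^2\|z\|_2^2}{2}=\big(k(\tau+3\eta)^2+o(1)\big)\log n .
\]
The data processing inequality, applied to the indicator of $E_S$, gives $\nu(E_S)\log(1/\Pr[E_S])\le K+\log2$. This is (\ref{low}).
\end{proof}

For $c\in C$, define
\[
S(c)=\{i\in V:|\langle a_c,a_i\rangle|>\tau L\}.
\]
We call $c$ \emph{active} if $|S(c)|=k$. An active vertex carries the following equation in the unknowns $x_i\in\{\pm1\}$:
\begin{equation}\label{sys}
\prod_{i\in S(c)}x_i=b(c),\qquad\text{where}\quad b(c)=\prod_{i\in S(c)}\sign\langle a_c,a_i\rangle .
\end{equation}
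In additive notation this is a linear equation over $\mathbb{F}_2$. An \emph{even cover} is a nonempty set of active vertices such that every $i\in V$ lies in an even number of their sets $S(c)$.

We call an active vertex $c$ \emph{strong} if it clears all thresholds by $2\eta L$, that is,
\begin{itemize}
\item $c\in V_{\alpha+2\eta}\setminus V_{2\alpha-2\eta}$ and $S(c)\subseteq V_{3\alpha+2\eta}$;
\item $|\langle a_c,a_i\rangle|>(\tau+2\eta)L$ for all $i\in S(c)$;
\item $|\langle a_c,a_j\rangle|\le(\tau-2\eta)L$ for all $j\in V_{3\alpha-2\eta}\setminus S(c)$.
\end{itemize}
The next lemma shows that any $D$ equations are linearly independent, although the strong equations alone far outnumber the unknowns.

\begin{lemma}\label{l3}
Let $A\sim\mathbb{Q}$ and fix $s$.\\
{\rm(a)} With probability $1-\mathcal{O}(1/n)$, there is no even cover of size at most $D$.\\
{\rm(b)} With probability $1-\mathcal{O}(n^{-2})$, we have $|V|\le N$ and there are at least $n^{1-4\alpha^2}$ strong vertices.
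\end{lemma}
\begin{proof}
Condition on the entries read and on the rows of $V_{2\alpha}$. By Lemma \ref{l1} we may assume regularity, and then $kD\le|V|\le N$. The rows $a_c$, $c\in C$, are still independent and uniform.

(a) The sets $S(c)$ of an even cover of size $l\le D$ cover each of their elements at least twice. So they all lie in some $U\subseteq V$ of size $u=\lfloor kl/2\rfloor$. By (\ref{up}), a given $c$ is active with $S(c)\subseteq U$ with probability at most $(u/N)^k$. An even cover of size $l$ therefore exists with probability at most
\[
n^l\Big(\frac{eN}{u}\Big)^{u}\Big(\frac uN\Big)^{kl}\le\bigg(n\Big(\frac{ekD}{N}\Big)^{k/2}\bigg)^{l}.
\]
The base on the right is $\mathcal{O}(1/n)$, because $D/N\le n^{-\alpha^2}$ and $k\alpha^2\ge4$. Summing over $l\ge1$ proves (a).

(b) A vertex $c\in V_{\alpha+2\eta}\setminus V_{2\alpha-2\eta}$ is strong if $a_c\in E_S$ for some $k$-set $S\subseteq V_{3\alpha+2\eta}$. These events are disjoint. By (\ref{low}) and (\ref{par2}), their union has probability at least
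\[
\binom{|V_{3\alpha+2\eta}|}{k}\,n^{-k(\tau+3\eta)^2-o(1)}\ge n^{-3\alpha^2/2}.
\]
There are $n^{1-(\alpha+2\eta)^2+o(1)}\ge n^{1-2\alpha^2}$ such vertices $c$, and their rows are independent. The expected number of strong vertices is thus at least $n^{1-7\alpha^2/2}$, and Chernoff's inequality proves (b).
\end{proof}

We can now define the planted law. Fix $s$. To \emph{switch} an active vertex $c$ is to replace $a_c$ by $-a_c$. This changes no entry that was read and no other row. Hence it preserves the scores, the sets $S(\cdot)$, the active and strong vertices, and the even covers. Since $k$ is odd, it negates $b(c)$, and it leaves the other right-hand sides in (\ref{sys}) unchanged.

Switching therefore partitions all graphs into \emph{classes}. The graphs in one class correspond bijectively to the sign vectors $(b(c))_{c\ {\rm active}}$. In particular,
\begin{equation}\label{unif}
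\text{under $\mathbb{Q}$, given the class, the $b(c)$ are independent uniform signs.}
\end{equation}

Let $\mathbb{P}$ be the law of the following graph $A$. Draw $s\in[n]$, $x\in\{\pm1\}^n$ and a graph $A^0$, independently and uniformly. If $(A^0,s)$ has an even cover of size at most $D$, put $A=A^0$. Otherwise, let $A$ be the unique graph in the class of $A^0$ for which $x$ satisfies all the equations (\ref{sys}).

\begin{lemma}\label{l4}
$\mathbb{P}$ satisfies {\rm(A1)} and is $D$-wise uniform, even conditionally on $s$. Moreover, given $s$ and the entries read, any $D$ unread entries of $A$ are independent uniform signs.
\end{lemma}
\begin{proof}
The construction commutes with relabelling the vertices, which gives (A1).

Condition on $s$ and on the class of $A^0$, and fix $D$ positions. We claim that $A$ and $A^0$ have the same law on these positions. This is trivial if the class has an even cover of size at most $D$, so suppose it has none. The positions meet at most $D$ active rows, and the entries in them are determined by the class and by the values $b(c)$ of those rows. In $A^0$ these values are independent and uniform by (\ref{unif}). In $A$ they equal $\prod_{i\in S(c)}x_i$. The indicator vectors of these sets $S(c)$ are linearly independent over $\mathbb{F}_2$, so the values are again independent and uniform. This proves the claim.

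The entries read are constant on each class. The remaining assertions follow by averaging the claim over all classes, or over the classes with given entries read.
\end{proof}

The test sees only a graph $B$, and it tries every seed $s$. For distinct $u,v\ne s$ it computes
\[
\hat d(v)=\sum_{w\notin\{s,v\}:\ B_{sw}=1}B_{vw},\qquad
Y(u,v)=\sum_{w\notin\{s,u,v\}:\ B_{sw}=-1}B_{uw}B_{vw},
\]
and it puts $\hat V_t=\{v\neq s:\hat d(v)>tL\}$. For each $c\in\hat V_{\alpha+\eta}\setminus\hat V_{2\alpha-\eta}$ it forms
\[
\hat S(c)=\{i\in\hat V_{3\alpha-\eta}:|Y(c,i)|>(\tau-\eta)L\}.
\]
It \emph{keeps} $c$ if $|\hat S(c)|=k$, $\hat S(c)\subseteq\hat V_{3\alpha+\eta}$, and $|Y(c,i)|>(\tau+\eta)L$ for all $i\in\hat S(c)$. The test answers ``planted'' exactly when, for at least one seed, the system
\begin{equation}\label{test}
\prod_{i\in\hat S(c)}x_i=\prod_{i\in\hat S(c)}\sign Y(c,i)\qquad(c\text{ kept})
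\end{equation}
has a solution. Each seed costs $\mathcal{O}(n^3)$ operations, including the Gaussian elimination.

Next we show that every statistic used by the test is close to the corresponding hidden one.

\begin{lemma}\label{l5}
Consider either of the following cases.\\
{\rm(i)} $s$ is fixed and $B=A\sim\mathbb{Q}$.\\
{\rm(ii)} $(A,s)$ is drawn as in the definition of $\mathbb{P}$, and $B$ is obtained from $A$ by $T_\epsilon$ with $\epsilon\le\epsilon_0$.\\
With probability $1-\mathcal{O}(n^{-2})$, the statistics for the seed $s$ satisfy
\begin{equation}\label{stab}
\max_{v\ne s}|\hat d(v)-d(v)|\le\eta L,\qquad
\max_{u\ne v\in V_\alpha}|Y(u,v)-\langle a_u,a_v\rangle|\le\eta L ,
\end{equation}
where $d$, $V_\alpha$ and the rows are those of $(A,s)$.
\end{lemma}
\begin{proof}
Let $\hat d_A$ and $Y_A$ be the statistics of the test computed from $A$ in place of $B$. For $v\in H$ we have $\hat d_A(v)=d(v)$. The other differences are
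\[
\begin{aligned}
\hat d_A(v)-d(v)&=\sum_{w\in H\cap V_\alpha}A_{vw}&&(v\in\bar H),\\
Y_A(u,v)-\langle a_u,a_v\rangle&=\sum_{w\in(\bar H\cap V_\alpha)\setminus\{u,v\}}A_{uw}A_{vw}&&(u\ne v\in V_\alpha).
\end{aligned}
\]
Each sum has at most $|V_\alpha|$ terms, and its terms are products of disjoint sets of at most two unread entries. So (\ref{mom}) applies conditionally on $s$ and the entries read; in case (ii) this uses Lemma \ref{l4}. The entries read have the same law in both cases, so $|V_\alpha|=o(n)$ by Lemma \ref{l1}. Thus, with probability $1-\mathcal{O}(n^{-2})$, all these differences are at most $4\sqrt{|V_\alpha|\log n}=o(L)$ in absolute value. This settles (i).

It remains to bound the effect of the noise in (ii). For a vertex set $J$ put
\[
Z_J(B)=\sum_{w\notin J\cup\{s\}}\ \prod_{v\in J}B_{vw}.
\]
Then
\[
\hat d(v)=\tfrac12\big(Z_{\{v\}}(B)+Z_{\{v,s\}}(B)\big),\qquad Y(u,v)=\tfrac12\big(Z_{\{u,v\}}(B)-Z_{\{u,v,s\}}(B)\big),
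\]
and the same formulas hold for $A$. They involve $\mathcal{O}(n^2)$ sets $J$, each of size at most $3$. Fix one. By Lemma \ref{l4} and (\ref{mom}), $|Z_J(A)|\le4L$ except with probability $n^{-5}$. Given $A$, the sum $Z_J(B)$ has mean $(1-\epsilon)^{|J|}Z_J(A)$, and its terms are independent signs of variance at most $1-(1-\epsilon)^6\le6\epsilon_0$. By Bernstein's inequality, it deviates from this mean by more than $9\sqrt{\epsilon_0}L$ with probability at most
\[
2\exp\Big(-\frac{81\epsilon_0L^2}{12\epsilon_0n+12\sqrt{\epsilon_0}L}\Big)\le n^{-5}.
\]
Hence, with probability $1-\mathcal{O}(n^{-3})$, all these $J$ satisfy
\[
|Z_J(B)-Z_J(A)|\le12\epsilon_0L+9\sqrt{\epsilon_0}L\le\eta L/2 .
\]
Together with the first part, this gives (\ref{stab}).
\end{proof}

We now check the test under both hypotheses. Note that (\ref{stab}) implies
\begin{equation}\label{sand}
V_{t+\eta}\subseteq\hat V_t\subseteq V_{t-\eta}\qquad\text{for every }t.
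\end{equation}

Suppose first that $B\sim T_\epsilon\mathbb{P}$, and take the seed $s$ that was used to generate $A$. By Lemma \ref{l3}(a) and Lemma \ref{l5}, with probability $1-\mathcal{O}(1/n)$ the hidden vector $x$ satisfies (\ref{sys}) and the bounds (\ref{stab}) hold. Let $c$ be kept. By (\ref{sand}), $c\in C$ and $\hat S(c)\subseteq V\subseteq\hat V_{3\alpha-\eta}$. If $i\in\hat S(c)$, then $|\langle a_c,a_i\rangle|>\tau L$, and $\langle a_c,a_i\rangle$ has the sign of $Y(c,i)$. If $i\in V\setminus\hat S(c)$, then $|Y(c,i)|\le(\tau-\eta)L$, so $|\langle a_c,a_i\rangle|\le\tau L$. Thus $c$ is active, $S(c)=\hat S(c)$, and its equation in (\ref{test}) is its equation in (\ref{sys}). So $x$ solves (\ref{test}), and the test answers ``planted''.

Suppose next that $B=A\sim\mathbb{Q}$, and fix any seed $s$. If (\ref{stab}) holds and $c$ is strong, then by (\ref{sand}),
\[
c\in\hat V_{\alpha+\eta}\setminus\hat V_{2\alpha-\eta},\qquad S(c)\subseteq\hat V_{3\alpha+\eta},\qquad \hat V_{3\alpha-\eta}\subseteq V_{3\alpha-2\eta}.
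\]
Moreover, $|Y(c,i)|>(\tau+\eta)L$ with the correct sign for $i\in S(c)$, and $|Y(c,j)|\le(\tau-\eta)L$ for $j\in\hat V_{3\alpha-\eta}\setminus S(c)$. Hence $c$ is kept, and (\ref{test}) contains its equation from (\ref{sys}).

On the other hand, consider a class with the properties in Lemma \ref{l3}(b). By (\ref{unif}) and a union bound over the assignments to $V$, the equations of the strong vertices have a common solution with conditional probability at most
\[
2^{\,N-n^{1-4\alpha^2}}=\exp(-n^{\Omega(1)}).
\]
Adding the failure probabilities of Lemma \ref{l3}(b) and Lemma \ref{l5}, the system (\ref{test}) is solvable with probability $\mathcal{O}(n^{-2})$. A union bound over the $n$ seeds completes the proof of our main theorem.

\begin{theorem}\label{main}
For every $0<\gamma\le1/10$ there is $\epsilon_0=\Theta(\gamma^4)$ such that the following holds for all large $n$. There is a permutation-invariant, $\lfloor n^{1-\gamma}\rfloor$-wise uniform law $\mathbb{P}$ on graphs with $n$ vertices, and a deterministic $\mathcal{O}(n^4)$ time test which, for every $\epsilon\in[0,\epsilon_0]$, distinguishes $T_\epsilon\mathbb{P}$ from $G(n,1/2)$ with error probability $\mathcal{O}(1/n)$.
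\end{theorem}

If we omit the check for even covers in the definition of $\mathbb{P}$, we get a polynomial time sampler whose law is within total variation distance $\mathcal{O}(1/n)$ of $\mathbb{P}$.

We turn to Gaussian data, where the noise is the Ornstein--Uhlenbeck operator
\begin{equation}\label{ou}
G\mapsto B=\rho\,G+\sqrt{1-\rho^2}\,G',
\end{equation}
and $G'$ is an independent standard Gaussian array. Theorem \ref{main} carries over to Gaussian matrices for $\rho$ close to $1$. Indeed, multiply each $A_{uv}$ by the absolute value of an independent standard Gaussian. Any $D$ entries are then independent standard Gaussians, and after (\ref{ou}) the signs have law $T_\epsilon\mathbb{P}$ with $\epsilon=\frac2\pi\arccos\rho$.

For tensors we can treat every $\rho\in(0,1)$, by thresholding the entries themselves. Put
\[
\delta=\frac{\rho^2}{4},\qquad p=\Big\lceil\frac3\delta\Big\rceil,\qquad q=\Big\lceil\frac{12(p+2)}{\rho^2}\Big\rceil,\qquad D'=\lfloor n^{\delta/3}\rfloor,
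\]
\[
t=\sqrt{2\delta q\log n},\qquad t'=\sqrt{2(q-p-1)\log n}.
\]
Let $G^0$ be a standard Gaussian array indexed by the $q$-subsets $I$ of $[n]$. Call $I$ \emph{heavy} if $|G^0_I|>t$. Call a nonempty family of $q$-sets \emph{dependent} if every $p$-set lies in an even number of its members.

\begin{lemma}\label{l6}
With probability $1-o(1)$, no family of at most $D'$ heavy sets is dependent.
\end{lemma}
\begin{proof}
Let $I$ be a member of a dependent family, let $v\in I$, and let $I_1,\dots,I_m$ be the other members containing $v$. Suppose $m<p$. Choose a point of $I\setminus I_j$ for each $j$, add $v$, and extend to a $p$-subset of $I$. This subset lies in no member other than $I$, a contradiction. So every covered vertex lies in more than $p$ members, and a dependent family of size $l$ covers at most $ql/p$ vertices.

There are at most $n^{ql/p}(ql)^{ql}$ such families. The sets are heavy independently, each with probability at most $e^{-t^2/2}=n^{-\delta q}$. The probability in question is therefore at least
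\[
1-\sum_{l=1}^{D'}\big(n^{1/p}\,qD'\,n^{-\delta}\big)^{ql}\ge1-\sum_{l\ge1}\big(q\,n^{-\delta/3}\big)^{ql}=1-o(1).
\]
\end{proof}

Draw independent uniform signs $x_f$, one for each $p$-set $f$. If the event of Lemma \ref{l6} fails, put $G=G^0$. Otherwise put
\[
G_I=|G^0_I|\prod_{f\subset I,\ |f|=p}x_f\quad\text{for heavy }I,\qquad G_I=G^0_I\quad\text{for the other }I .
\]
The law of $G$ is permutation-invariant. Given all the absolute values, any $D'$ of the signs are independent and uniform, as in Lemma \ref{l4}. So any $D'$ entries of $G$ are independent standard Gaussians. The test answers ``planted'' when the system
\begin{equation}\label{gs}
\prod_{f\subset I,\ |f|=p}x_f=\sign B_I\qquad(|B_I|>t')
\end{equation}
has a solution, which Gaussian elimination decides in polynomial time.

If $B$ is standard Gaussian, then with probability $1-o(1)$ this system has $n^{p+1-o(1)}$ equations in at most $n^p$ unknowns. Given the absolute values, its right-hand sides are independent and uniform. So it is solvable with probability $o(1)$.

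Now let $B$ come from $G$ through (\ref{ou}). Each $G_I$ is standard Gaussian, so given $B_I$ it is Gaussian with mean $\rho B_I$ and variance at most $1$. Since $q\ge3(p+1)$, we have $\rho t'-t\ge0.3\rho\sqrt{2q\log n}$. The expected number of $I$ with $|B_I|>t'$ and $G_I\sign B_I\le t$ is thus at most
\[
n^q\,e^{-t'^2/2}\,e^{-(\rho t'-t)^2/2}\le n^{p+1-0.09\rho^2q}=o(1).
\]
So with probability $1-o(1)$, every $I$ in (\ref{gs}) is heavy and has kept its sign. On the event of Lemma \ref{l6}, the hidden $x$ then solves (\ref{gs}). We have proved the following.

\begin{theorem}\label{gauss}
For every $\rho\in(0,1)$ there is an order $q$ such that the following holds for all large $n$. There is a permutation-invariant random array $G$, indexed by the $q$-subsets of $[n]$, any $\lfloor n^{\rho^2/12}\rfloor$ entries of which are independent standard Gaussians. A deterministic polynomial time test distinguishes $\rho G+\sqrt{1-\rho^2}\,G'$ from a standard Gaussian array with error probability $o(1)$.
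\end{theorem}

\section{Conclusion}
A uniform null law, permutation symmetry, constant noise and zero advantage up to degree $n^{1-\gamma}$ do not together rule out a fast test. The reason is that independent noise cannot disable Gaussian elimination when the equations are stored in the tails of sums. Our distributions are built for this purpose, and they give no new algorithm for problems such as planted clique or tensor PCA. We do not know whether, on graphs, the noise rate can be taken close to $1$ or the degree close to $n^2$.

\end{document}
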